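\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cond}[thm]{Condition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\operatorname{E}}
\renewcommand{\Pr}{\operatorname{P}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\floor}[1]{\lfloor#1\rfloor}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\wC}{\widetilde{C}}

\begin{document}

\title[Sums and maxima of moving averages]{Sums and maxima of heavy-tailed moving averages with clustered innovations and coefficients depending on the innovations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider moving averages whose innovations are strongly mixing and regularly varying with index $\alpha\in(0,2)$. We assume the usual centering and small values conditions and convergence of the point process of extremal clusters, but not condition $D'$. The random coefficients may depend on the innovations, provided that up to a random factor they have a suitable majorant independent of the innovations. We show that the joint partial sum and maximum process converges as a curve in $\RR^3$, and we give necessary and sufficient conditions for its convergence in the weak and strong Skorokhod $M_1$ and $M_2$ topologies. For tails asymptotic to $x^{-\alpha}$ we find all nonincreasing bounds $b_j$ on the coefficients under which the limit theorem always holds. When $1<\alpha<2$ they are those with $b_j=O(j^{-1-1/\alpha+1/\alpha^2})$.
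\end{abstract}

\maketitle

\section{Introduction}

The partial sums and maxima of an i.i.d.\ sequence with tail index $\alpha\in(0,2)$ converge jointly to a stable L\'evy process and an extremal process (Chow and Teugels~\cite{ChTe}). In a moving average one large innovation produces several large values, and $J_1$ convergence is lost. For partial sums with i.i.d.\ innovations, Avram and Taqqu~\cite{AvTa} used the $M_1$ topology when the coefficients are nonnegative. Coefficients of both signs were treated by Basrak and Krizmani\'c~\cite{BaKr} in the $M_2$ topology and by Balan et al.~\cite{BJL} in the $S$ topology. Dependent innovations were considered by Tyran-Kami\'nska~\cite{Ty} and Krizmani\'c~\cite{Kr20}. Our starting point is the joint limit theorem for sums and maxima in Krizmani\'c~\cite{Kr}.

To describe it, let $Z=(Z_i)_{i\in\ZZ}$ be strictly stationary. Assume that $\Pr(|Z_0|>x)$ is regularly varying with index $-\alpha$, $\alpha\in(0,2)$, and that
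\begin{equation}\label{e:rv}
\lim_{x\to\infty}\frac{\Pr(Z_0>x)}{\Pr(|Z_0|>x)}=p=1-r,\qquad \lim_{n\to\infty}n\Pr(|Z_0|>a_n)=1 .
\end{equation}
The usual centering condition is
\begin{equation}\label{e:cent}
\E Z_0=0\ \text{ if }\alpha>1,\qquad Z_0\text{ is symmetric if }\alpha=1,
\end{equation}
and the small values condition requires that for all $\epsilon>0$
\begin{equation}\label{e:sv}
\lim_{u\downarrow0}\limsup_{n\to\infty}\Pr\Big(\max_{k\le n}\Big|\sum_{i=1}^k\big(Z_i1_{\{|Z_i|\le ua_n\}}-\E Z_01_{\{|Z_0|\le ua_n\}}\big)\Big|>\epsilon a_n\Big)=0 .
\end{equation}
By Karamata's theorem \eqref{e:sv} is automatic for $\alpha<1$. Given random coefficients $C=(C_j)_{j\ge0}$, put $X_i=\sum_{j\ge0}C_jZ_{i-j}$ and $L_n=(V_n,M_n)$, where
\[
V_n(t)=\frac1{a_n}\sum_{i=1}^{\floor{nt}}X_i,\qquad M_n(t)=\frac1{a_n}\max_{1\le i\le\floor{nt}\vee1}X_i,\qquad t\in[0,1].
\]
Theorem~5.1 in~\cite{Kr} gives convergence of $L_n$ in the weak $M_2$ topology when $Z$ is strongly mixing, \eqref{e:rv}--\eqref{e:sv} hold, and in addition:
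\begin{enumerate}
\item[(a)] $Z$ satisfies condition $D'$, which excludes clusters of extremes:
\[
\lim_{k\to\infty}\limsup_{n\to\infty}n\sum_{i=1}^{\floor{n/k}}\Pr(|Z_0|>xa_n,\ |Z_i|>xa_n)=0,\qquad x>0;
\]
\item[(b)] $C$ is independent of $Z$ and satisfies moment conditions, among them $\sum_j\E|C_j|^\delta<\infty$ for some $\delta<\alpha$, $0<\delta\le1$;
\item[(c)] almost surely, all partial sums of $\sum_jC_j$ lie between $0$ and the full sum;
\item[(d)] for $\alpha\ge1$, a moment bound holds whose weakest form is $m_n=O(a_n)$, where
\begin{equation}\label{e:mn}
m_n=\E\max_{k\le n}\Big|\sum_{i=1}^kZ_i1_{\{|Z_i|\le a_n\}}\Big| .
\end{equation}
\end{enumerate}
Assumption (d) comes from~\cite{Ty}; Peligrad and Utev~\cite{PeUt} use a similar one for Gaussian limits. The recent papers~\cite{Kr26a} and~\cite{Kr26b}, on self-normalized sums and on non-stationary maxima, also have isolated extremes in the innovations, and coefficients that are independent of the innovations or deterministic.

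We keep strong mixing and \eqref{e:rv}--\eqref{e:sv}, and weaken or remove each of (a)--(d). In place of (a) we assume that the point process of clusters converges (Condition~\ref{c:Z}). In place of (b) and (d) we assume an almost sure bound $|C_j|\le\Lambda B_j$, where $(B_j)$ satisfies summability conditions and only $(B_j)$ has to be independent of $Z$ (Condition~\ref{c:C}). No moments of $C$ and no mixing rate are needed, and (c) is dropped.

Under these assumptions Theorem~\ref{t:main} shows that the completed graph of $L_n$ converges as a curve in $\RR^3$. The limit records how the sum and the maximum move together inside each cluster. This yields exact criteria for convergence in the weak $M_2$, weak $M_1$, strong $M_2$ and strong $M_1$ topologies. Under $D'$ the first criterion is (c). Thus the theorem contains that of~\cite{Kr} and shows that (c) is necessary there.

Theorem~\ref{t:sharp} shows that the assumption on the coefficients is optimal in the following sense. Let $1\ge b_0\ge b_1\ge\dots>0$. The limit theorem holds for all innovations satisfying Condition~\ref{c:Z} with $\Pr(|Z_0|>x)\sim x^{-\alpha}$, and all random coefficients with $C_j=O(b_j)$ a.s., if and only if
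\begin{equation}\label{e:tri}
\begin{cases}
\sum_jb_j^\alpha<\infty,&0<\alpha<1,\\
\sum_jb_j\log(e/b_j)<\infty,&\alpha=1,\\
b_j=O(j^{-1-1/\alpha+1/\alpha^2}),&1<\alpha<2.
\end{cases}
\end{equation}
The first two cases are elementary, and the third is the substantial one.

Several tools are borrowed. The cluster point process is that of Basrak et al.~\cite{BPS}, who obtained limits of partial sums decorated by intervals. Spaces of curves go back to Whitt~\cite[Chapter~15]{Wh}, and limits decorated by paths appear for dynamical systems in~\cite{CKM,FFMT}. We separate the coefficients from the innovations by the argument of Eagleson~\cite{Ea} and Zweim\"uller~\cite{Zw}. For tail probabilities, coefficients depending predictably on the noise were studied by Hult and Samorodnitsky~\cite{HuSa}. The main new ingredients are Lemma~\ref{l:multi}, which controls partial sums on arbitrarily many scales at once using only tightness and strong mixing, and the matching construction in Section~\ref{S:sharp}.

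Section~\ref{S:top} relates the Skorokhod topologies to curves, and Section~\ref{S:pp} constructs the limit. Moving averages of finite and infinite order are treated in Sections~\ref{S:fin} and~\ref{S:inf}, and Section~\ref{S:sharp} proves \eqref{e:tri}. The letter $K$ denotes constants that may change from line to line.

\section{Skorokhod topologies and the space of curves}\label{S:top}

Euclidean spaces carry the maximum norm. For continuous $f,g\colon[0,1]\to\RR^3$ let
\[
d(f,g)=\inf_{\lambda,\lambda'}\|f\circ\lambda-g\circ\lambda'\|_\infty ,
\]
where $\lambda,\lambda'$ range over continuous nondecreasing maps of $[0,1]$ onto itself. Identifying curves at distance zero gives a separable metric space $\FF$. Planar curves are treated in the same way.

Let $D^2=D([0,1],\RR^2)$. For $x\in D^2$ let $\Gamma(x)\in\FF$ be the completed graph. It runs through the points $(t,x(t))$ in order of time and crosses each jump along a straight segment. Then $d(\Gamma(x),\Gamma(x'))$ is the strong $M_1$ distance, and
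\begin{equation}\label{e:unif}
d(\Gamma(x),\Gamma(x'))\le\|x-x'\|_\infty .
\end{equation}
To each of the four topologies we attach a continuous map $\pi$ on $\FF$:
\begin{itemize}
\item strong $M_1$: $\pi(f)=f$;
\item strong $M_2$: $\pi(f)$ is the range of $f$, with the Hausdorff metric;
\item weak $M_1$: $\pi(f)$ is the pair of planar curves $(f_1,f_2)$ and $(f_1,f_3)$;
\item weak $M_2$: $\pi(f)$ is the pair of ranges of these planar curves.
\end{itemize}
In each case $\pi\circ\Gamma$ is a homeomorphism of $D^2$, with the corresponding topology, onto its image. All four topologies are weaker than $J_1$ and have the same Borel sets as $J_1$. For these facts see~\cite[Sections 11.5, 12.3, 12.5, 12.10 and 12.11]{Wh}.

\begin{lem}\label{l:top}
Let $x_n$ and $x$ be random elements of $D^2$, and let $\Gamma(x_n)\dto G$ in $\FF$. Suppose that a.s., for all $t$ outside a countable subset of $(0,1)$, the only point of $G$ with first coordinate $t$ is $(t,x(t))$. Then $x_n$ converges in distribution in one of the four topologies if and only if $\pi(G)=\pi(\Gamma(x))$ a.s.\ for the corresponding map $\pi$. The limit is then $x$.
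\end{lem}

\begin{proof}
We have $\pi(\Gamma(x_n))\dto\pi(G)$, which gives sufficiency. Conversely, if $x_n\dto x'$, then $\pi(G)$ has the law of $\pi(\Gamma(x'))$. The law of $x'$ is carried by a set that is $\sigma$-compact for $J_1$, and the image of this set under $\pi\circ\Gamma$ is Borel. Hence a.s.\ $\pi(G)=\pi(\Gamma(z))$ for some $z\in D^2$. By assumption $z=x$ outside a countable subset of $(0,1)$, so $z=x$.
\end{proof}

We shall repeatedly use the following \emph{approximation theorem} \cite[Theorem~3.2]{Bi}. In a separable metric space, if $\xi_{n,l}\dto\xi_l$ for each $l$, $\xi_l\dto\xi$, and $\lim_l\limsup_n\Pr(d(\zeta_n,\xi_{n,l})>\epsilon)=0$ for all $\epsilon>0$, then $\zeta_n\dto\xi$.

\section{Clusters, point processes and the sum-maximum curve}\label{S:pp}

Let $\tilde\ell_0$ be the space of real sequences $(y_j)_{j\in\ZZ}$ tending to zero at both ends, modulo shifts, with the quotient of the uniform metric. For integers $r_n$ and $k_n=\floor{n/r_n}$ put
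\[
N_n=\sum_{k=1}^{k_n}\delta_{(k/k_n,\;a_n^{-1}(Z_{(k-1)r_n+1},\dots,Z_{kr_n}))},
\]
where blocks are padded with zeros. As in~\cite{BPS}, point measures on $[0,1]\times(\tilde\ell_0\setminus\{0\})$ are tested against bounded continuous functions that vanish on $\{\|y\|_\infty\le u\}$ for some $u>0$. They form a Polish space. Let $\alpha(n)$ be the supremum of $|\Pr(A\cap B)-\Pr(A)\Pr(B)|$ over $A\in\sigma(Z_i:i\le0)$ and $B\in\sigma(Z_i:i\ge n)$.

\begin{cond}\label{c:Z}
The sequence $Z$ is strictly stationary and strongly mixing, that is, $\alpha(n)\to0$. Its marginal tail is regularly varying with index $-\alpha$, $\alpha\in(0,2)$, and \eqref{e:rv}--\eqref{e:sv} hold. For some $r_n\to\infty$ with $r_n/n\to0$,
\begin{equation}\label{e:pp}
N_n\dto N=\sum_{i\ge1}\delta_{(T_i,P_iQ_i)} .
\end{equation}
Here $\sum_i\delta_{(T_i,P_i)}$ is a Poisson process on $[0,1]\times(0,\infty)$ with intensity $\mathrm dt\,\theta\alpha x^{-\alpha-1}\mathrm dx$ for some $\theta>0$. The $Q_i$ are independent of it and are i.i.d.\ copies of a sequence $Q$ with $\|Q\|_\infty=1$.
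\end{cond}

By~\cite[Theorem~3.6]{BPS}, \eqref{e:pp} holds for jointly regularly varying sequences that satisfy the anticlustering condition and have asymptotically independent blocks (Assumptions 1.1 and 3.5 there).

It also holds under strong mixing and $D'$. In that case $\sum_{i\le n}\delta_{(i/n,Z_i/a_n)}$ converges to a Poisson process whose points have distinct times~\cite[Section~3]{Kr}. So for each $u>0$, with probability tending to one, no block contains two terms with $|Z_i|>ua_n$. This gives \eqref{e:pp} with $\theta=1$, where $Q$ has a single nonzero term, equal to $1$ or $-1$ with probabilities $p$ and $r$.

In the rest of this section Condition~\ref{c:Z} is assumed. We order $P_1>P_2>\dots$ and represent each $Q_i$ by the sequence whose first term of modulus one has index $0$. For a sequence $y$ let $y^u=(y_j1_{\{|y_j|>u\}})_j$, and write $Z_n^u=(Z/a_n)^u$. Put $\kappa_u=(p-r)\alpha u^{1-\alpha}/(1-\alpha)$ for $\alpha\ne1$ and $\kappa_u=0$ for $\alpha=1$. Define
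\[
S_n(t)=\frac1{a_n}\sum_{i=1}^{\floor{nt}}Z_i,\qquad S_n^u(t)=\sum_{i=1}^{\floor{nt}}Z^u_{n,i}+\kappa_ut,\qquad E_n(u)=\|S_n-S_n^u\|_\infty .
\]
By Karamata's theorem and \eqref{e:cent}, $na_n^{-1}\E Z_01_{\{|Z_0|\le ua_n\}}\to\kappa_u$. Hence \eqref{e:sv} gives
\begin{equation}\label{e:En}
\lim_{u\downarrow0}\limsup_{n\to\infty}\Pr(E_n(u)>\epsilon)=0,\qquad\epsilon>0 .
\end{equation}
For fixed $u$, the number and the sizes of the nonzero terms in $S_n^u$ are tight. Therefore
\begin{equation}\label{e:tight}
(\|S_n\|_\infty)_{n\ge1}\ \text{ is tight.}
\end{equation}

We use \eqref{e:pp} through a coupling. By Skorokhod's representation and the transfer theorem, $N$ and a copy of $Z$ for each $n$ can be realized on one space so that $N_n\to N$ a.s. Fix $u>0$ and an integer $q\ge0$. Almost surely the $T_i$ are distinct points of $(0,1)$ and $P_i|Q_{ij}|\ne u$ for all $i,j$. The atoms of $N_n$ of norm greater than $u$ then converge to the finitely many such atoms of $N$. Moreover, the probability that $Z^u_{n,l}\ne0$ for some $l\in(-q,0]\cup(k_nr_n,n]$ tends to zero. Outside events of vanishing probability we thus have the following description.

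\begin{quote}
$(*)$ The nonzero terms of $(Z^u_{n,l})_{-q<l\le n}$ form one group for each $i$ with $P_i>u$. This group occupies the finite support of $(P_iQ_i)^u$ shifted by an integer $t_{n,i}$, where $t_{n,i}/n\to T_i$. Its terms converge to those of $(P_iQ_i)^u$.
\end{quote}
The same shifts serve for any two given levels $u$.

Let $\mathcal S$ be the space of sequences $y$ whose series converges, not necessarily absolutely, at both ends. Put
\[
\sigma_k(y)=\sum_{j\le k}y_j,\qquad s(y)=\sum_jy_j,\qquad\|y\|_*=\sup_k|\sigma_k(y)| .
\]
Then $\mathcal S$ is a Banach space and $\|y\|_\infty\le2\|y\|_*$. For $c=(c_j)_{j\ge0}\in\ell^1$ let $(c*y)_k=\sum_jc_jy_{k-j}$. Since $\sigma_k(c*y)=\sum_jc_j\sigma_{k-j}(y)$,
\begin{equation}\label{e:conv}
c*y\in\mathcal S,\qquad\|c*y\|_*\le\|c\|_1\|y\|_*,\qquad s(c*y)=s(c)s(y).
\end{equation}
Finally, let $V^u(t)=\sum_{T_i\le t}s((P_iQ_i)^u)+\kappa_ut$.

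\begin{lem}\label{l:V}
Almost surely $Q_i\in\mathcal S$ for all $i$, and $\|P_iQ_i\|_*\to0$. There is a strictly $\alpha$-stable L\'evy process $V$, possibly degenerate, such that
\[
\Delta_u:=\|V^u-V\|_\infty\vee\sup_i\|(P_iQ_i)^u-P_iQ_i\|_*\to0
\]
in probability as $u\downarrow0$. The process $V$ jumps by $P_is(Q_i)$ at $T_i$ and is continuous elsewhere.
\end{lem}

\begin{proof}
Let $\Delta_{u,v}=\|V^u-V^v\|_\infty\vee\sup_i\|(P_iQ_i)^u-(P_iQ_i)^v\|_*$. This is the largest modulus among finitely many values and left limits of $V^u-V^v$ and finitely many partial sums. By $(*)$, each of them is a limit of increments of $S_n^u-S_n^v$. Hence, in the coupling,
\[
\Delta_{u,v}\le2E_n(u)+2E_n(v)+o_{\Pr}(1),\qquad n\to\infty .
\]
By \eqref{e:En}, $\Delta_{u,v}\to0$ in probability as $u,v\downarrow0$.

Along some sequence $u_l\downarrow0$, therefore, $V^{u_l}$ converges a.s.\ uniformly to a process $V$, and $(P_iQ_i)^{u_l}$ converges a.s.\ in $\mathcal S$, uniformly in $i$. The latter limit must be the coordinatewise limit $P_iQ_i$. Since $\Delta_u=\lim_l\Delta_{u,u_l}$, we get $\Delta_u\to0$ in probability. Only finitely many $(P_iQ_i)^{u_l}$ are nonzero for each $l$, so $\|P_iQ_i\|_*\to0$.

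Uniform convergence identifies the jumps of $V$, and $V$ is a L\'evy process because each $V^u$ is. By $(*)$, \eqref{e:En} and the approximation theorem, $S_n(t)\dto V(t)$ for each $t\in(0,1]$. Since $S_n(t)=a_{\floor{nt}}a_n^{-1}S_{\floor{nt}}(1)$, the variable $V(t)$ has the law of $t^{1/\alpha}V(1)$.
\end{proof}

We now define the limit. For $c\in\ell^1$ write $y_i=P_i\,c*Q_i$ and
\[
L^c=(s(c)V,M^c),\qquad M^c(t)=\sup_{T_i\le t}\,\sup_jy_{ij}\quad(\sup\emptyset=0).
\]
The process $M^c$ is extremal, with $\Pr(M^c(t)\le x)=\exp\{-t\theta x^{-\alpha}\E(\sup_j(c*Q)_j)^\alpha\}$ for $x>0$. Consider the points
\begin{equation}\label{e:vert}
v_{i,k}=\Big(T_i,\ s(c)V(T_i-)+\sigma_k(y_i),\ M^c(T_i-)\vee\sup_{j\le k}y_{ij}\Big),\qquad k\in\ZZ .
\end{equation}
They tend to $(T_i,L^c(T_i-))$ as $k\to-\infty$ and to $(T_i,L^c(T_i))$ as $k\to\infty$. The \emph{sum-maximum curve} $G(c)$ follows the graph of $L^c$, and at each time $T_i$ it runs along the polygon with successive vertices $v_{i,k}$.

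To parametrize it, replace each $T_i$ by an interval of length $2^{-i}$. Split the interior of this interval in a fixed way into consecutive pieces indexed by $\ZZ$, traverse one edge linearly on each piece, and rescale the parameter to $[0,1]$. The result is continuous, because the diameters of the polygons tend to zero by Lemma~\ref{l:V} and \eqref{e:conv}.

Define $G^u(c)$ in the same way from $V^u$ and $(P_iQ_i)^u$. All these curves share one parametrization, so comparing vertices gives
\begin{equation}\label{e:Glip}
d(G^u(c),G(c))\le\|c\|_1(2\Delta_u+u),\qquad d(G(c),G(c'))\le W\|c-c'\|_1,
\end{equation}
where $W=\|V\|_\infty+2\sup_i\|P_iQ_i\|_*<\infty$ a.s.

\begin{prop}\label{p:class}
Let $c\in\ell^1$. Then $\pi(G(c))=\pi(\Gamma(L^c))$ a.s.\ if and only if the sequence $y=c*Q$ a.s.\ has the following property.
\begin{enumerate}
\item[(i)] Weak $M_2$: every $\sigma_k(y)$ lies in the closed interval with endpoints $0$ and $s(y)$.
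\item[(ii)] Weak $M_1$: $y$ has no two terms of opposite signs.
\item[(iii)] Strong $M_1$ and strong $M_2$: $y$ has no positive term, or $y$ has exactly one nonzero term.
\end{enumerate}
\end{prop}

\begin{proof}
The curves $G(c)$ and $\Gamma(L^c)$ can differ only at the times $T_i$. The last coordinate in \eqref{e:vert} is monotone in $k$, so their projections $(f_1,f_3)$ always agree. The projections $(f_1,f_2)$ have the same range exactly when each $(\sigma_k(y_i))_k$ stays between its two limits. They are the same curve exactly when each $(\sigma_k(y_i))_k$ is monotone. Here we use that, by compactness, points visited in a given order by one curve are visited in that order by any curve at distance zero from it. This proves (i) and (ii).

If the property in (iii) holds, every polygon is a segment traversed monotonically, and $G(c)=\Gamma(L^c)$. It remains to show that otherwise the ranges differ with positive probability.

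Let $A$ be the set of sequences in $\mathcal S$ that have a positive term and at least two nonzero terms, and suppose that $\Pr(y\in A)>0$. Then $0<M^c(t-)<\infty$ a.s.\ for $t>0$. For $y\in A$ let $y^*$ be the largest term, let $k^*$ be the first index at which it occurs, and put $y'=\sup_{j<k^*}y_j\in[0,y^*)$. By the Mecke formula, the expected number of $i$ with $y_i\in A$ and $y_i'<M^c(T_i-)<y_i^*$ is
\[
\int_0^1\!\!\int_0^\infty\Pr\big(y\in A,\ xy'<M^c(t-)<xy^*\big)\,\theta\alpha x^{-\alpha-1}\,\mathrm dx\,\mathrm dt>0,
\]
where $y$ is independent of $M^c$. For such an $i$, the last coordinate of $v_{i,k}$ is $M^c(T_i-)$ for $k<k^*$, and it is $M^c(T_i)>M^c(T_i-)$ for $k\ge k^*$. If all $v_{i,k}$ lay on the jump segment of $\Gamma(L^c)$, we would have $\sigma_k(y_i)=0$ for $k<k^*$ and $\sigma_k(y_i)=s(y_i)$ for $k\ge k^*$. Then $y_i$ would have only one nonzero term, contrary to $y_i\in A$.
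\end{proof}

\section{Finite order moving average processes}\label{S:fin}

From now on $\wC$ is a copy of $C$ independent of the variables $T_i,P_i,Q_i$ and $Q$. We write $L_n^c$ for the process $L_n$ with coefficients $c$. Put
\[
D_n(j)=\max_{k\le n}\Big|\sum_{i=1}^kZ_{i-j}\Big|\quad(j\in\ZZ),\qquad\Omega_n(x)=\max_{|j|\le x}D_n(j).
\]
For an integer $x\ge n$ we have $\Omega_n(x)\le2\max_{l\le3x}|Z_{1-x}+\dots+Z_{l-x}|$. So, under Condition~\ref{c:Z}, \eqref{e:tight} shows that
\begin{equation}\label{e:Om}
\{\Omega_n(x)/a_x:\ x\ge n\ge1\}\ \text{ is tight.}
\end{equation}
Each $X_i$ is a difference of two consecutive partial sums, and therefore
\begin{equation}\label{e:Llip}
\|L_n^c-L_n^{c'}\|_\infty\le\frac2{a_n}\sum_{j\ge0}|c_j-c'_j|D_n(j).
\end{equation}

\begin{thm}\label{t:fin}
Let $Z$ satisfy Condition~\ref{c:Z}, and let $C=(C_0,\dots,C_q)$ be any random vector on the same probability space. Then $\Gamma(L_n)\dto G(\wC)$ in $\FF$.
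\end{thm}

\begin{proof}
\emph{Step 1: deterministic coefficients $c$.} Let
\[
L_n^{c,u}(t)=\Big(\sum_{l=1}^{\floor{nt}}(c*Z_n^u)_l+s(c)\kappa_ut,\ \ 0\vee\max_{1\le l\le\floor{nt}}(c*Z_n^u)_l\Big).
\]
Under $(*)$, this function can jump only at the times $(t_{n,i}+k)/n$, where $P_i>u$ and $k$ lies in a finite interval not depending on $n$. It is linear between these times. So $\Gamma(L_n^{c,u})$ is a polygon with a fixed number of vertices. Its two vertices at time $(t_{n,i}+k)/n$ converge to the vertices $v_{i,k-1}$ and $v_{i,k}$ of the polygon $G^u(c)$, and its endpoints converge to those of $G^u(c)$. Hence $\Gamma(L_n^{c,u})\dto G^u(c)$.

The first components of $L_n^c$ and $L_n^{c,u}$ differ by at most $\sum_j|c_j|E_{n,j}(u)$, where each $E_{n,j}(u)$ has the law of $E_n(u)$. The second components differ by at most $\|c\|_1u+|X_1|/a_n$. By \eqref{e:unif}, \eqref{e:En}, \eqref{e:Glip} and the approximation theorem, $\Gamma(L_n^c)\dto G(c)$.

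\emph{Step 2: asymptotic independence from any event.} This is the argument of~\cite{Ea,Zw}. Let $f$ be bounded and Lipschitz on $\FF$, write $F_n(Z)=f(\Gamma(L_n^c))$, and let $\vartheta$ be the shift on sequences. Compare the curves built from $Z$ and $\vartheta Z$ by matching the jumps caused by $X_2,\dots,X_n$. Their distance is at most $1/n+K(|X_1|+|X_2|+|X_{n+1}|)/a_n$. Thus $F_n(\vartheta^kZ)-F_n(Z)\to0$ in $L^1$ for each $k\ge1$.

For an event $A$ put $\varphi(Z)=\Pr(A\mid Z)$. By stationarity,
\[
\E[1_AF_n(Z)]=\E[\varphi(\vartheta^kZ)F_n(\vartheta^kZ)]=\E[\varphi(\vartheta^kZ)F_n(Z)]+o(1).
\]
Averaging over $k\le l$ gives
\[
\limsup_{n\to\infty}\big|\E[1_AF_n(Z)]-\Pr(A)\E F_n(Z)\big|\le\|f\|_\infty\E\Big|\frac1l\sum_{k=1}^l\varphi(\vartheta^kZ)-\Pr(A)\Big| .
\]
Strong mixing implies ergodicity, so the right side tends to zero as $l\to\infty$. Hence $\E[1_Af(\Gamma(L_n^c))]\to\Pr(A)\E f(G(c))$.

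\emph{Step 3: random coefficients.} Step 2, applied to the events $\{C=c\}$, proves the theorem when $C$ takes finitely many values. In general, choose Borel maps $\psi_l$ on $\RR^{q+1}$ with finite range that converge pointwise to the identity. By \eqref{e:Llip},
\[
\|L_n^C-L_n^{\psi_l(C)}\|_\infty\le2\|C-\psi_l(C)\|_1\,\Omega_n(n)/a_n,\qquad n\ge q .
\]
Now \eqref{e:Om}, \eqref{e:Glip} and the approximation theorem complete the proof.
\end{proof}

\section{Infinite order moving average processes}\label{S:inf}

For a deterministic nonnegative sequence $b\in\ell^1$ put $\tau(x)=\sum_{j>x}b_j$ and
\[
e_{n,q}=n\sum_{j>q}\E\Big[\Big(1\wedge\frac{b_j|Z_0|}{a_n}\Big)1_{\{|Z_0|>a_n\}}\Big].
\]
Recall $m_n$ from \eqref{e:mn}. We call $b$ \emph{admissible} if the following hold.
\begin{enumerate}
\item[(B1)] $\lim_{q\to\infty}\limsup_{n\to\infty}e_{n,q}=0$.
\item[(B2)] There is a positive sequence $(\rho_n)$, regularly varying with positive index, such that with $J_n=\lceil1/\Pr(|Z_0|>\rho_n)\rceil$ the sequences
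\[
m_n/\rho_n\qquad\text{and}\qquad\tau(J_n)\rho_n/a_n
\]
are both bounded, and at least one of them tends to zero.
\end{enumerate}
By Karamata's theorem and the inequality $1\wedge x\le x^\delta$, (B1) holds whenever $\sum_jb_j^\delta<\infty$ for some $\delta<\alpha$, $0<\delta\le1$. In particular it always holds for $\alpha>1$. If $m_n=O(a_n)$, which is always true for $\alpha<1$, then (B2) holds with $\rho_n=a_n$. In general (B2) allows $m_n/a_n$ to grow, in exchange for decay of $\tau$.

\begin{cond}\label{c:C}
There are a finite random variable $\Lambda$ and a random sequence $B=(B_j)_{j\ge0}$ such that $|C_j|\le\Lambda B_j$ for all $j$. The sequence $B$ is independent of $Z$ and a.s.\ admissible.
\end{cond}

Neither $\Lambda$ nor $C$ has to be independent of $Z$. The two basic choices are $B_j=|C_j|$, when $C$ is independent of $Z$, and a deterministic $B$, which permits arbitrary dependence.

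\begin{thm}\label{t:main}
Assume Conditions~\ref{c:Z} and~\ref{c:C}. Then the series defining $X_i$ converge absolutely a.s., and
\begin{equation}\label{e:main}
\Gamma(L_n)\dto G(\wC)\qquad\text{in }\FF .
\end{equation}
Moreover, $L_n$ converges in distribution in $D^2$
\begin{enumerate}
\item[(i)] with the weak $M_2$ topology if and only if a.s.\ all partial sums of $\wC*Q$ lie between $0$ and its full sum;
\item[(ii)] with the weak $M_1$ topology if and only if a.s.\ $\wC*Q$ has no two terms of opposite signs;
\item[(iii)] with the strong $M_2$ topology, or equivalently with the strong $M_1$ topology, if and only if a.s.\ $\wC*Q$ has no positive term or has exactly one nonzero term.
\end{enumerate}
In each case the limit is $(s(\wC)V,M^{\wC})$.
\end{thm}

The proof needs bounds on $\Omega_n(x)$ for a number of scales $x$ that grows with $n$. Tightness in \eqref{e:Om} comes with no rate, so a union bound is not available. The next lemma replaces it. Enlarging a window slightly allows us to square a probability, in the spirit of the Hoffmann-J{\o}rgensen inequality~\cite{HJ}, and we use this to merge the events two at a time along a binary tree.

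\begin{lem}\label{l:multi}
Assume Condition~\ref{c:Z} and let $\eta>0$. There are $k_0$ and $n_0$ such that for all $n\ge n_0$, all finite sets $I\subset\{k_0,k_0+1,\dots\}$ and all integers $x_k\ge2n$, $k\in I$,
\[
\Pr\big(\Omega_n(x_k)>2^{k/4}a_{x_k}\text{ for some }k\in I\big)\le\eta .
\]
\end{lem}

\begin{proof}
We may assume $\eta\le1/8$ and take $k_0\ge2$. Call $j\in\ZZ$ a \emph{$k$-hit} if $D_n(j)>2^{k/4}a_{x_k}$. The $k$-hits form a stationary random set. The events ``$j$ is a $k$-hit and $j+1,\dots,j+z$ are not'', $0\le j\le z$, are disjoint and equally likely. So each has probability at most $1/z$. The same holds with the direction reversed.

For $l\ge0$ let $A_k(l)$ be the event that there is a $k$-hit $j$ with $|j|\le k^{2l}x_k$. Let $A_k^\pm(l)\subset A_k(l)$ be the event that there is one with $2n\le\pm j\le k^{2l}x_k$. Put $x=k^{2l}x_k\ge2n$. On $A_k(l)\setminus A_k^+(l+1)$, the last $k$-hit before $2n$ lies in $[-x,2n)$, and it is followed by at least $k^2x-2n$ sites that are not $k$-hits. The other side is symmetric. Hence
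\[
\Pr\big(A_k(l)\setminus A_k^\pm(l+1)\big)\le\frac{x+2n}{k^2x-2n}\le\frac2{k^2-1}\le\frac4{k^2}.
\]
All the events $A_k^+(l+1)$ belong to $\sigma(Z_i:i\le-n)$, and all the events $A_k^-(l+1)$ belong to $\sigma(Z_i:i>2n)$. Choose $k_0$ and $n_0$ with $\alpha(n_0)+8/(k_0-1)\le\eta/2$. Then for every $I'\subset I$,
\begin{equation}\label{e:square}
\begin{split}
\Pr\Big(\bigcup_{k\in I'}A_k(l)\Big)&\le\Pr\Big(\bigcup_{k\in I'}A_k^+(l+1)\cap\bigcup_{k\in I'}A_k^-(l+1)\Big)+\sum_{k\ge k_0}\frac8{k^2}\\
&\le\Pr\Big(\bigcup_{k\in I'}A_k(l+1)\Big)^2+\frac\eta2 .
\end{split}
\end{equation}

Let $l_k=\lceil2\log_2k\rceil$ and $\lambda_k=k^{2l_k}$, so that $\lambda_k=2^{o(k)}$. By Potter's bounds, $a_{\lambda x}\le K\lambda^{2/\alpha}a_x$ for all positive integers $\lambda$ and $x$. Thus $2^{k/4}a_x/a_{\lambda_kx}\to\infty$ as $k\to\infty$, uniformly in $x$. By \eqref{e:Om} we can increase $k_0$, independently of $n$, $I$ and the $x_k$, so that
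\begin{equation}\label{e:leaf}
\Pr(A_k(l_k))\le\eta,\qquad k\in I .
\end{equation}

Since $\sum_{k\ge2}2^{-l_k}<1$, the converse part of Kraft's inequality provides binary words $w_k$, $k\in I$, of lengths $l_k$, none of which is a prefix of another. For a binary word $w$ of length $|w|$ let $I_w$ be the set of $k\in I$ such that $w_k$ begins with $w$, and put
\[
\phi(w)=\Pr\Big(\bigcup_{k\in I_w}A_k(|w|)\Big).
\]
We show that $\phi(w)\le\eta$ by downward induction on $|w|$. This is clear if $I_w$ is empty, as it is for all long words. If $w=w_k$, it is \eqref{e:leaf}. Otherwise $I_w=I_{w0}\cup I_{w1}$, and \eqref{e:square} gives
\[
\phi(w)\le(\phi(w0)+\phi(w1))^2+\eta/2\le4\eta^2+\eta/2\le\eta .
\]
For the empty word this is the assertion of the lemma.
\end{proof}

\begin{prop}\label{p:tail}
Assume Condition~\ref{c:Z} and let $b$ be admissible. Then $\sum_jb_j|Z_{i-j}|<\infty$ a.s.\ for every $i$, and
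\begin{equation}\label{e:tail}
\lim_{q\to\infty}\limsup_{n\to\infty}\Pr\Big(\sum_{j>q}b_jD_n(j)>\epsilon a_n\Big)=0,\qquad\epsilon>0 .
\end{equation}
\end{prop}

\begin{proof}
By (B1), $e_{n,q}<\infty$ for some $n$ and $q$. For this $n$, the terms $b_j|Z_{i-j}|$ with $|Z_{i-j}|>a_n$ have an a.s.\ finite sum. The remaining terms add up to at most $a_n\|b\|_1$. This proves the first assertion.

Fix $\epsilon,\eta\in(0,1)$ and take $k_0$ as in Lemma~\ref{l:multi}; it may be increased later. Put $n_k=\lceil2^{-k}n\rceil$ and $x_k=J_{n_k}$, and let $n$ be so large that $2n>q\vee J_1$. We split the lags $j>q$ into three ranges.

\emph{Short lags, $q<j\le2n$.} These contribute at most $\tau(q)\Omega_n(2n)$.

\emph{Intermediate lags, $2n<j\le x_{k_0}$.} Let $I=\{k\ge k_0:x_k\ge2n\}$. For $k\in I$ we have $n_k\ge2$, so $I$ is finite and $n_{k+1}\le2^{-k}n$. Every intermediate lag belongs to $(x_{k+1},x_k]$ for some $k\in I$. By Lemma~\ref{l:multi}, for $n\ge n_0$ and outside an event of probability at most $\eta$, these lags contribute at most
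\[
\sum_{k\in I}\tau(x_{k+1})\Omega_n(x_k)\le\sum_{k\in I}2^{k/4}\tau(x_{k+1})a_{x_k}.
\]
The definition of $J_l$ and regular variation give $a_{J_l}\sim\rho_l$. Also $\rho_{n_k}\le K\rho_{n_{k+1}}$, because $1\le n_k/n_{k+1}\le2$. Using (B2), and then Potter's bounds with $1/\alpha>1/2$, we obtain
\[
\tau(x_{k+1})a_{x_k}\le K\frac{a_{n_{k+1}}}{\rho_{n_{k+1}}}\rho_{n_k}\le Ka_{n_{k+1}}\le K2^{-k/2}a_n,
\]
with constants that do not depend on $k$, $k_0$ or $n$. The contribution is thus at most $K2^{-k_0/4}a_n$. We fix $k_0$ so large that this is at most $\epsilon a_n$.

\emph{Long lags, $j>x:=2n\vee x_{k_0}$.} Here we truncate at $a_n$, as in~\cite[Lemma~2]{Ty}. The variable $D_n(j)$ is at most a nonnegative variable with mean $m_n$ plus $\sum_{i=1}^n|Z_{i-j}|1_{\{|Z_{i-j}|>a_n\}}$. Since $z\mapsto1\wedge z$ is subadditive,
\[
\E\Big[1\wedge\frac1{a_n}\sum_{j>x}b_jD_n(j)\Big]\le\frac{\tau(x_{k_0})m_n}{a_n}+e_{n,q}.
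\]
With $n'=n_{k_0}$, the first term on the right equals
\[
\frac{\tau(J_{n'})\rho_{n'}}{a_{n'}}\cdot\frac{m_n}{\rho_n}\cdot\frac{\rho_na_{n'}}{\rho_{n'}a_n}.
\]
The last factor is bounded, since $k_0$ is fixed. So the product tends to zero by (B2).

Together, the three estimates give
\[
\limsup_n\Pr\Big(\sum_{j>q}b_jD_n(j)>3\epsilon a_n\Big)\le\sup_n\Pr\big(\tau(q)\Omega_n(2n)>\epsilon a_n\big)+\eta+\frac1\epsilon\limsup_ne_{n,q}.
\]
Let $q\to\infty$, using \eqref{e:Om} and (B1), and then let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Since $B$ is independent of $Z$, Proposition~\ref{p:tail} applies conditionally on $B$. This gives the absolute convergence of the series. By the reverse Fatou lemma and dominated convergence, it also gives \eqref{e:tail} with $B$ in place of $b$.

Let $C^{(q)}=(C_0,\dots,C_q)$. By \eqref{e:unif} and \eqref{e:Llip},
\[
d\big(\Gamma(L_n),\Gamma(L_n^{C^{(q)}})\big)\le\frac{2\Lambda}{a_n}\sum_{j>q}B_jD_n(j).
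\]
As $\Lambda$ is finite, the right side is negligible in probability when $n\to\infty$ and then $q\to\infty$. By Theorem~\ref{t:fin}, $\Gamma(L_n^{C^{(q)}})\dto G(\wC^{(q)})$. Since $\wC\in\ell^1$ a.s., \eqref{e:Glip} gives $G(\wC^{(q)})\to G(\wC)$ a.s. The approximation theorem yields \eqref{e:main}. Statements (i)--(iii) follow from Lemma~\ref{l:top} and from Proposition~\ref{p:class}, applied conditionally on $\wC$.
\end{proof}

\begin{rem}
Under the hypotheses of~\cite[Theorem~5.1]{Kr}, Condition~\ref{c:Z} holds and $Q$ has a single nonzero term $\pm1$. Also $m_n=O(a_n)$ and $\sum_j|C_j|^\delta<\infty$ a.s., so Condition~\ref{c:C} holds with $B_j=|C_j|$. Now $\wC*Q=\pm\wC$, and criterion (i) is assumption (c) of the introduction. The process $V$ is the stable limit of $S_n$, and
\[
M^{\wC}=\big(\sup_j\wC_j\big)M^{(1)}\vee\big(\sup_j(-\wC_j)\big)M^{(2)},
\]
where $M^{(1)}$ and $M^{(2)}$ are the running maxima of the $P_i$ with positive and with negative $Q_i$. This is the limit in~\cite{Kr}. If $p,r>0$, then by (iii) the weak topology can be replaced by the strong one exactly when a.s.\ at most one coefficient is nonzero.
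\end{rem}

\begin{rem}
When the innovations have clusters, (c) is neither necessary nor sufficient for weak $M_2$ convergence. The coefficients $c=(1,-2,3)$ violate (c), but for $Q=\pm(1,1)$ the sequence $c*Q=\pm(1,-1,1,3)$ satisfies (i). The coefficients $c=(1,-1,1)$ satisfy (c), but for $Q=\pm(1,-1,1)$ the sequence $c*Q=\pm(1,-2,3,-2,1)$ violates (i).
\end{rem}

\section{Optimal decay of the coefficients}\label{S:sharp}

Let $\mathcal Z$ be the class of sequences that satisfy Condition~\ref{c:Z} with $\Pr(|Z_0|>x)\sim x^{-\alpha}$ and $a_n=n^{1/\alpha}$. For $\alpha>1$ and $H\in(1/\alpha,1]$ let $\mathcal Z_H$ be the subclass with $m_n=o(n^H)$, and put
\[
\gamma=1+\frac1\alpha-\frac1{\alpha^2H}>1,\qquad\text{so that}\qquad\alpha H(\gamma-1)=H-\frac1\alpha .
\]
We have $\mathcal Z_1=\mathcal Z$. Indeed, $n^{-1}\max_{k\le n}|Z_1+\dots+Z_k|$ tends to zero in probability by \eqref{e:tight}, and it is dominated by the uniformly integrable averages of the $|Z_i|$. So its mean tends to zero, and this mean differs from $m_n/n$ by at most $\E|Z_0|1_{\{|Z_0|>a_n\}}$.

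We call $b$ \emph{universal} for a class if, for every $Z$ in the class and every random $C$ with $C_j=O(b_j)$ a.s., the series defining $X_i$ converge a.s.\ and \eqref{e:main} holds.

\begin{thm}\label{t:sharp}
Let $1\ge b_0\ge b_1\ge\dots>0$.
\begin{enumerate}
\item[(i)] For $\alpha<1$, $b$ is universal for $\mathcal Z$ if and only if $\sum_jb_j^\alpha<\infty$.
\item[(ii)] For $\alpha=1$, $b$ is universal for $\mathcal Z$ if and only if $\sum_jb_j\log(e/b_j)<\infty$.
\item[(iii)] For $1<\alpha<2$ and $H\in(1/\alpha,1]$, $b$ is universal for $\mathcal Z_H$ if and only if $b_j=O(j^{-\gamma})$. If this bound fails, there are $Z\in\mathcal Z_H$ satisfying $D'$ and deterministic summable coefficients $0\le c_j\le b_j$ for which $(V_n(1))$ is not tight.
\end{enumerate}
\end{thm}

The case $H=1$ gives \eqref{e:tri}. The example in (iii) satisfies every hypothesis of~\cite[Theorem~5.1]{Kr} except (d).

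\begin{proof}
\emph{Sufficiency.} By Theorem~\ref{t:main} it is enough to show that $b$ is admissible. For $0<z\le1$, integration by parts gives
\[
n\E\Big[\Big(1\wedge\frac{z|Z_0|}{a_n}\Big)1_{\{|Z_0|>a_n\}}\Big]\le Kz\Big(1+\int_1^{1/z}y^{-\alpha}\,\mathrm dy\Big).
\]
In the three cases the right side is of order $z^\alpha$, $z\log(e/z)$ and $z$. So (B1) holds.

For $\alpha<1$, (B2) is automatic. For $\alpha=1$, monotonicity gives $b_j=O(1/j)$. Hence $\sum_{j\ge1}b_j\log j<\infty$ and $\tau(x)\log x\to0$. As $m_n\le n\E|Z_0|1_{\{|Z_0|\le n\}}=O(n\log n)$, (B2) holds with $\rho_n=n\log(n+1)$. For $\alpha>1$ take $\rho_n=n^H$. Then $m_n/\rho_n\to0$, $J_n\sim n^{\alpha H}$, and
\[
\tau(J_n)=O(n^{-\alpha H(\gamma-1)})=O(a_n/\rho_n).
\]

\emph{Necessity in (i) and (ii).} Let $(\xi_i)$ be i.i.d.\ and symmetric, with $\Pr(|\xi_0|>x)=x^{-\alpha}$ for $x\ge1$. Take $Z=\xi$ and $C_j=b_j\operatorname{sign}\xi_{1-j}$. If the stated series diverges, then $\sum_j\E(1\wedge b_j|\xi_0|)=\infty$. By the three series theorem, $X_1=\sum_jb_j|\xi_{1-j}|=\infty$ a.s.

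\emph{Necessity in (iii).} Suppose that $\limsup_jj^\gamma b_j=\infty$. We add to $\xi$ rare bursts of periodic oscillation. They will be negligible in the partial sums of the innovations, but they will resonate with distant parts of the filter.

\emph{Step 1: the construction.} For $m\ge1$ and integers $n_m\ge2$ put
\[
h_m=n_m^H,\qquad\ell_m=2n_m\lceil n_m^{\alpha H-1}\rceil,\qquad g_m=4^m\ell_m,\qquad\beta_m=\frac{m\,n_m^{1/\alpha}}{\ell_mh_m}.
\]
Note that $2n_m^{\alpha H}\le\ell_m\le4n_m^{\alpha H}$. We choose the $n_m$ successively so that, with $g_0=1$,
\begin{equation}\label{e:par}
g_m\ge4g_{m-1},\qquad\beta_mg_m\le2^{-m},\qquad\beta_m\le b_{4g_m}.
\end{equation}
The first two conditions hold for all large $n_m$, since $\beta_mg_m=m4^mn_m^{1/\alpha-H}$. For the third, take an arbitrarily large $J$ with $J^\gamma b_J\ge m4^{(m+3)\gamma}$, and let $n_m$ be the largest integer with $4^{m+2}n_m^{\alpha H}\le J$. Then $4g_m\le J\le4^{m+3}n_m^{\alpha H}$, and
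\[
\beta_m\le m\,n_m^{-\alpha H\gamma}\le m(4^{m+3}/J)^\gamma\le b_J\le b_{4g_m}.
\]

Define $c_0=b_0$,
\[
c_j=\tfrac12\beta_m\big(1+\cos(\pi j/n_m)\big),\qquad g_m<j\le4g_m,\ m\ge1,
\]
and $c_j=0$ otherwise. By \eqref{e:par}, $0\le c_j\le b_j$ and $\sum_jc_j<\infty$.

Let $\eta_{m,k}$, $m\ge1$, $k\in\ZZ$, be independent of each other and of $\xi$. Each takes the values $1$ and $-1$ with probability $1/(2g_m)$ each, and is $0$ otherwise. Put
\[
w_m(z)=n_m^{H-1}\sin(\pi z/n_m)1_{\{1\le z\le\ell_m\}},\qquad Y_i^{(m)}=\sum_k\eta_{m,k}w_m(i-k),
\]
and let $Y_i=\sum_mY_i^{(m)}$ and $Z_i=\xi_i+Y_i$. When $\eta_{m,k}\ne0$, we call $\{k+1,\dots,k+\ell_m\}$ a burst of type $m$.

Since $|w_m|\le1$, the variable $|Y_0|$ is at most the number of bursts containing $0$. This is a sum of independent Bernoulli variables with total mean $\sum_m4^{-m}$, so $\E e^{|Y_0|}<\infty$. Hence $Z$ is stationary and symmetric, and $\Pr(|Z_0|>x)\sim x^{-\alpha}$.

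\emph{Step 2: the partial sums of $Y$.} Let $R_{m,n}=\max_{k\le n}|\sum_{i=1}^kY_i^{(m)}|$. The sum of $w_m$ over $\ZZ$ is zero. Its sum over any interval has modulus at most $n_m^{H-1}/\sin(\pi/2n_m)\le h_m$.

Suppose that $n<\ell_m$. The expected number of bursts of type $m$ meeting $\{1,\dots,n\}$ is at most $2\cdot4^{-m}$, and each contributes at most $(n\,n_m^{H-1})\wedge h_m\le n^H$. Thus
\begin{equation}\label{e:R1}
\Pr(R_{m,n}\ne0)\le2\cdot4^{-m},\qquad\E R_{m,n}\le2\cdot4^{-m}n^H .
\end{equation}

Suppose that $n\ge\ell_m$. Only bursts containing $0$ or $k$ contribute to $\sum_{i=1}^kY_i^{(m)}$. Cover $\{0,\dots,n\}$ by at most $2n/\ell_m$ blocks of length $\ell_m$, and let $\nu_l$ be the number of bursts of type $m$ meeting the $l$th block. It is binomial with mean at most $2\cdot4^{-m}$, so $\E\nu_l^2\le3\cdot4^{-m}$. Since $R_{m,n}\le2h_m(\sum_l\nu_l^2)^{1/2}$ and $h_m\le\ell_m^{1/\alpha}$,
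\begin{equation}\label{e:R2}
\E R_{m,n}\le5\cdot2^{-m}h_m(n/\ell_m)^{1/2}\le5\cdot2^{-m}n^{1/\alpha}(\ell_m/n)^{1/\alpha-1/2}.
\end{equation}
By \eqref{e:R1} and \eqref{e:R2}, both $\E(1\wedge a_n^{-1}R_{m,n})$ and $n^{-H}\E R_{m,n}$ are at most $5\cdot2^{-m}$. Both tend to zero as $n\to\infty$ for fixed $m$. Summing over $m$ and using dominated convergence, we get
\begin{equation}\label{e:Y}
\max_{k\le n}\Big|\sum_{i=1}^kY_i\Big|=o_{\Pr}(a_n),\qquad\E\max_{k\le n}\Big|\sum_{i=1}^kY_i\Big|=o(n^H).
\end{equation}

\emph{Step 3: $Z$ belongs to $\mathcal Z_H$ and satisfies $D'$.} Delete all bursts that contain both $0$ and $n$. The parts of the resulting sequence on $(-\infty,0]$ and $[n,\infty)$ are independent. The deletion changes $Z$ with probability at most $\sum_{m:\ell_m>n}4^{-m}$. So $\alpha(n)\le3\sum_{m:\ell_m>n}4^{-m}\to0$.

For $i\ge1$,
\[
\Pr(|Z_0|>xa_n,|Z_i|>xa_n)\le\Pr(|\xi_0|>xa_n/2)^2+2\Pr(|Y_0|>xa_n/2)=O(n^{-2}),
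\]
uniformly in $i$. This gives $D'$, and hence \eqref{e:pp}.

Fix $u>0$. With probability tending to one, $\max_{i\le n}|Y_i|\le\log^2n$ and none of $|\xi_1|,\dots,|\xi_n|$ is within $\log^2n$ of $ua_n$. On this event, for $1\le i\le n$,
\[
Z_i1_{\{|Z_i|\le ua_n\}}=\xi_i1_{\{|\xi_i|\le ua_n\}}+Y_i-Y_i1_{\{|\xi_i|>ua_n\}} .
\]
By Kolmogorov's inequality, the partial sums of the first term exceed $\epsilon a_n$ in modulus with probability at most $Ku^{2-\alpha}/\epsilon^2$. The second term is covered by \eqref{e:Y}. The sum of the moduli of the third terms has bounded mean. This proves \eqref{e:sv}.

Truncation and Doob's inequality give $\E\max_{k\le n}|\xi_1+\dots+\xi_k|=O(a_n)$, and Karamata's theorem gives $n\E|Z_0|1_{\{|Z_0|>a_n\}}=O(a_n)$. Together with \eqref{e:Y}, this shows that $m_n=o(n^H)$.

\emph{Step 4: resonance.} Fix $m$, and drop the index $m$ from $n_m$, $h_m$, $\ell_m$, $g_m$ and $\beta_m$. The variable $a_nV_n(1)$ is a linear combination of the independent symmetric variables $\xi_i$ and $\eta_{m',k}$, and this series converges absolutely in $L^1$. Let $2g<-k\le3g$. Then $t-k-z\in(g,4g]$ for $1\le t\le n$ and $1\le z\le\ell$. As $\ell$ is a multiple of $2n$, the coefficient of $\eta_{m,k}$ is
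\[
\sum_{t=1}^n\sum_{z=1}^\ell c_{t-k-z}w_m(z)=\frac{\beta\ell n^{H-1}}4\sum_{t=1}^n\sin\frac{\pi(t-k)}n=\frac{\beta\ell n^{H-1}}4\cdot\frac{\cos(\pi(k-\frac12)/n)}{\sin(\pi/2n)} .
\]
The square of the cosine has average $1/2$ over a period, and $g$ is a multiple of the period $2n$. So the cosine has modulus at least $1/2$ for at least $g/3$ of these values of $k$. For each such $k$ the coefficient has modulus at least
\[
\frac{\beta\ell h}{4\pi}=\frac{m\,a_n}{4\pi}.
\]
With probability at least $1-e^{-1/3}$, one of the corresponding $\eta_{m,k}$ is nonzero. L\'evy's inequality $\Pr(\max_l|\zeta_l|\ge x)\le2\Pr(|\sum_l\zeta_l|\ge x)$ for independent symmetric summands now gives
\[
\Pr\big(|V_{n_m}(1)|\ge m/(4\pi)\big)\ge\tfrac12(1-e^{-1/3}),\qquad m\ge1 .
\]
Thus $(V_n(1))$ is not tight. The endpoint of a curve is a continuous function on $\FF$, so \eqref{e:main} fails.
\end{proof}

\end{document}
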